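# A short proof of asymptotic normality for iterative extremum estimators

Claude

*Autonomous unpublished manuscript*

**Abstract**

Patilea and Renault (1997) study an estimator computed by repeatedly maximizing a criterion $Q_T[\theta,\lambda(\eta)]$ in $\theta$, with $\eta$ set to the preceding estimate. They obtain its asymptotic normality when the population update is a contraction and the last step has length $o_p(T^{-1/2})$. We prove this result by examining the last step alone. One inequality gives consistency, and one mean value expansion gives the limit law. No convergence theory for the sample argmax map, no analysis of earlier iterates and no sample fixed point is needed. The argument also shows that the contraction hypothesis can be weakened.

**Keywords:** iterative $M$-estimators, latent backfitting, gap function, approximate fixed points

## 1 Introduction

Patilea and Renault (1997), PR hereafter, distinguish two kinds of occurrences of the parameter in a criterion $Q_T[\theta,\lambda(\theta)]$. Those in the first argument are easy to optimize over, whereas those inside $\lambda$ are not. Extending Renault and Touzi (1996), they freeze the difficult occurrences at the current estimate, maximize over the others, and repeat. Their Proposition 5.1 gives the limit distribution of the resulting estimator. It concludes their theory of iterative estimation, and we regard it as their main theorem.

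The proof in PR follows the whole trajectory of the algorithm. It establishes uniform convergence of the sample argmax map, by subsequences and stochastic equicontinuity. It then propagates the error through the iterations, and finally expands the score. Pastorello, Patilea and Renault (2003) develop this contraction theory under the name of latent backfitting.

Another approach goes through an exact fixed point of the sample map. Dominitz and Sherman (2005) require that map to be asymptotically contracting, and Hansen and Lee (2021) establish a contraction property for iterated GMM. Aguirregabiria and Mira (2007) define their estimator as a fixed point, as do Aguirregabiria, Liu and Luo (2026). To reach PR's theorem in this way, one must also show that a sample fixed point exists and lies within $o_p(T^{-1/2})$ of the last iterate.

In this paper we avoid both the trajectory and the sample fixed point. Let $\eta_T$ and $\theta_T$ be the last two iterates. By hypothesis they are close, so $\eta_T$ nearly maximizes the criterion frozen at $\eta_T$ itself. In the limit only the true parameter has this property, which gives consistency. For the same reason, $\eta_T$ nearly solves the first order condition with its two arguments set equal, which gives normality. The result is the textbook proof for an ordinary extremum estimator (see Newey and McFadden (1994)), with one negligible term added to each of its two displays.

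The ingredients are classical. We measure near maximization by a gap function in the sense of Nikaido and Isoda (1955). The closest earlier argument known to us is that of Aguirregabiria and Mira (2007), who apply a two-variable gap function to exact sample fixed points and then linearize the fixed point equations. Approximate roots of estimating equations go back at least to Huber (1967), and PR themselves use the score with equal arguments to build their Robbins–Monro procedures. Our contribution is to observe that PR's stopping condition lets these devices act directly on the last iterate, so that the intermediate results above can be dropped.

Section 2 sets out the framework. Section 3 defines the estimators and, for completeness, recovers PR's two consistency results. Section 4 contains the main proposition, whose proof does not use those results. Section 5 gives three examples, the last of which explains why PR's Robbins–Monro results are left aside. The proofs follow the references.

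## 2 The framework and the identification condition

Let $\Theta\subset\mathbb R^p$ be compact, and let the true value $\theta^0$ be an interior point. The nuisance function enters only through

$$q_T(\theta,\eta)=Q_T[\theta,\lambda(\eta)],\qquad q(\theta,\eta)=Q_\infty[\theta,\lambda(\eta)],\qquad \theta,\eta\in\Theta,$$

where $Q_\infty$ is the nonrandom limit criterion. As in PR, $q_T$ is continuous in $\theta$, and the usual measurability of suprema and maximizers is understood.

**Assumption 2.1** *The function $q$ is continuous on $\Theta\times\Theta$, and*

$$\Delta_T:=\sup_{\Theta\times\Theta}|q_T-q|\xrightarrow{p}0 .$$

**Assumption 2.2** *i) For each $\eta$, the function $q(\cdot,\eta)$ has a unique maximizer $\bar\theta(\eta)$, and $\bar\theta(\theta^0)=\theta^0$.*

*ii) For some $k\in(0,1)$ and all $\eta_1,\eta_2\in\Theta$,*

$$\|\bar\theta(\eta_1)-\bar\theta(\eta_2)\|\le k\,\|\eta_1-\eta_2\| .$$

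In particular, $\theta^0$ is the only fixed point of $\bar\theta$.

These conditions come from PR's Assumptions 2.1, 2.2 i), 3.1 and 3.2, their basic identification condition (2.1), and the continuity required in their Proposition 5.1. That proposition inherits compactness of $\Theta$ from the consistency result on which it rests. Example 2 shows that it is false if compactness is simply omitted.

## 3 Iterative estimation and consistency

Let $\bar\theta_T(\eta)$ be any maximizer of $q_T(\cdot,\eta)$ over $\Theta$. Given a starting value $\theta_T^{(1)}\in\Theta$ and integers $p(T)\to\infty$, put

$$\theta_T^{(j+1)}=\bar\theta_T\big(\theta_T^{(j)}\big),\qquad \eta_T=\theta_T^{(p(T))},\qquad \theta_T=\bar\theta_T(\eta_T).\tag{3.1}$$

The iterative estimator is $\theta_T$. PR also consider the recursion $\hat\theta_{t+1}=\bar\theta_t(\hat\theta_t)$, which makes one update per observation.

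The next statement combines their Propositions 3.2 and 3.3, with the continuity of $q$ used in their proofs made explicit. It is needed only when no stopping condition is imposed.

**Proposition 3.1** *Let $(\Theta,d)$ be any compact metric space, and let Assumptions 2.1 and 2.2 hold with distances measured by $d$. Then $\theta_T$ and $\hat\theta_{T+1}$ converge to $\theta^0$ in probability.*

**Proof** Given in the Appendix.

## 4 The limit distribution of the iterative estimator

Write $s_T=\partial q_T/\partial\theta$ and $s=\partial q/\partial\theta$ for the scores, and set

$$\Sigma_T(\theta,\eta)=-\frac{\partial s_T}{\partial\theta'}(\theta,\eta),\qquad H_T(\eta)=\frac{\partial s_T}{\partial\eta'}(\theta,\eta)\Big|_{\theta=\eta}.$$

Define $\Sigma(\theta,\eta)$ and $H(\eta)$ from $s$ in the same way. We abbreviate

$$\Sigma_0=\Sigma(\theta^0,\theta^0),\qquad H_0=H(\theta^0),\qquad D=\frac{\partial\bar\theta}{\partial\eta'}(\theta^0).$$

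As in PR, the existence of these derivatives is part of the hypotheses. We take the scores to be differentiable; a complement in the Appendix shows that the partial derivatives just listed suffice.

**Assumption 4.1** *$\sqrt T\,s_T(\theta^0,\theta^0)\xrightarrow{d}N_p(0,B)$.*

**Assumption 4.2** *$\Sigma(\cdot,\cdot)$ is continuous, $\Sigma_0$ is positive definite, and $\sup_{\Theta\times\Theta}\|\Sigma_T-\Sigma\|\xrightarrow{p}0$.*

**Assumption 4.3** *$H(\cdot)$ is continuous and $\sup_\Theta\|H_T-H\|\xrightarrow{p}0$.*

These follow from PR's Assumptions 5.1 to 5.3, once the sign misprint in their (5.1) is corrected. Assumption 4.3 controls the cross derivative only on the diagonal $\theta=\eta$. We can now state PR's Proposition 5.1.

**Proposition 4.1** *Let Assumptions 2.1, 2.2 and 4.1 to 4.3 hold, and suppose that*

$$\sqrt T\,(\theta_T-\eta_T)\xrightarrow{p}0.\tag{4.1}$$

*Then $A=I_p-D$ is invertible, and*

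$$\sqrt T\,(\theta_T-\theta^0)\xrightarrow{d}N_p\big(0,\;A^{-1}\Sigma_0^{-1}B\,\Sigma_0^{-1}A'^{-1}\big).$$

**Proof** Given in the Appendix.

The proof uses the contraction only to know that $\theta^0$ is the sole fixed point of $\bar\theta$ and that $A$ is invertible. These two properties may therefore replace Assumption 2.2 ii). This covers a contraction in any other metric, whenever the variance formula is defined. It also covers population maps that are not contractions, a situation studied by Kasahara and Shimotsu (2012).

Likewise, all that is used from (3.1) is that $\theta_T$ maximizes $q_T(\cdot,\eta_T)$. The point $\eta_T$ may come from any algorithm that achieves (4.1).

## 5 Examples

In each example $\theta^0=0$, $\lambda$ is the identity, and $\bar Y_T$ is the mean of i.i.d. observations $Y_t$. In the first two, the $Y_t$ are standard normal.

**Example 1** (*Why the expansion follows the diagonal*)

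On $\Theta=[-1,1]$, let

$$q_T(\theta,\eta)=\theta\bar Y_T-\frac{\theta^2}{2}+\frac{c_T(\eta)}{2}(\theta-\eta)^2,\qquad c_T(\eta)=\frac{\sin(T^2\eta)}{T}.$$

Here $\bar\theta\equiv0$, $\Sigma_T=1-c_T$ and $H_T=-c_T$, so all the assumptions hold. With probability tending to one, and uniformly in $\eta$,

$$\bar\theta_T(\eta)=\eta+\frac{\bar Y_T-\eta}{1-c_T(\eta)}=\bar Y_T+O(T^{-1}).$$

Hence (4.1) holds too.

However, $c_T'(\eta)=T\cos(T^2\eta)$. The suprema of $|\partial s_T(0,\eta)/\partial\eta|$ and $|\bar\theta_T'(\eta)|$ over $|\eta|\le T^{-1/2}$ therefore diverge. The first of these derivatives appears in PR's expansion, and the second would have to be bounded for the sample map to be a contraction. The hypotheses give uniform control of neither. ◇

**Example 2** (*The role of compactness*)

Let $\Theta=\mathbb R$, and let $\varphi\ge0$ be smooth and supported in $[-1,1]$, with $\varphi(0)=1$. Put

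$$q_T(\theta,\eta)=(\theta\bar Y_T-\theta^2)e^{-\theta^2}+T^{-1/2}\varphi(\theta-T).$$

Choose the same maximizer for every $\eta$. Then all the numbered assumptions and (4.1) hold. The first term is at most $\bar Y_T^2/4=O_p(T^{-1})$, whereas $q_T(T,\eta)=T^{-1/2}(1+o_p(1))$. Thus $|\theta_T-T|\le1$ with probability tending to one. ◇

**Example 3** (*The Robbins–Monro results need a global condition*)

PR's Propositions 4.2 and 6.1 i) concern the recursion

$$x_{t+1}=x_t+t^{-1}M_t(x_t),$$

where $M_t$ is the score of observation $t$ with equal arguments, and the recursion is reset if it leaves $\Theta$. In place of a global contraction, they assume that $\|D\|<1$ and that $s(\eta,\eta)$ vanishes only at $\theta^0$. This is not sufficient.

Let $\Theta$ be the closed disc of radius 11 in $\mathbb R^2=\mathbb C$, and let $Y_t$ be uniform on the unit disc. Take a smooth complex function $m$ with $|m|=1$, equal to $-1$ on $[0,1/2]\cup[5,\infty)$ and to $1$ on $[1,4]$. Put

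$$\bar\theta(\eta)=\big(1+m(|\eta|)\big)\eta,\qquad q_T(\theta,\eta)=-\tfrac12|\theta-\bar\theta(\eta)|^2+\langle\bar Y_T,\theta\rangle .$$

Then $D=0$, the only zero of $s(\eta,\eta)=m(|\eta|)\eta$ is $0$, and PR's regularity conditions hold. The recursion reads

$$x_{t+1}=x_t+t^{-1}\big(m(|x_t|)x_t+Y_t\big).$$

This is a convex combination of $x_t$ and $\bar\theta(x_t)+Y_t$. Since $|\bar\theta|\le10$, it never leaves $\Theta$.

If $1\le|x_t|\le4$, then $|x_{t+1}|\ge(1+1/t)-1/t=1$. If $|x_t|\ge4$ and $t\ge2$, then $|x_{t+1}|\ge4-5/t>1$. Starting from $|x_1|=1$, we therefore have $|x_t|\ge1$ for all $t$, and consistency fails. ◇

## Appendix

The two proofs are independent of each other.

**Proof of Proposition 3.1**

Write $r(\theta)=d(\theta,\theta^0)$, and fix $\varepsilon>0$ and $\kappa\in(k,1)$. The compact set

$$K=\{(\theta,\eta):\ r(\theta)\ge\max(\varepsilon,\kappa\, r(\eta))\}$$

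contains no pair $(\bar\theta(\eta),\eta)$, because $r(\bar\theta(\eta))\le k\,r(\eta)$. The continuous function $q(\bar\theta(\eta),\eta)-q(\theta,\eta)$ is therefore at least some $\delta>0$ on $K$. At $\theta=\bar\theta_t(\eta)$ it is at most $2\Delta_t$. Hence, whenever $2\Delta_t<\delta$,

$$r(\bar\theta_t(\eta))<\max(\varepsilon,\kappa\, r(\eta))\qquad\text{for all }\eta .$$

Fix $n\ge1$ with $\kappa^n\max_\Theta r\le\varepsilon$. Any $n$ consecutive updates satisfying this inequality end within $\varepsilon$ of $\theta^0$. For large $T$, the last $n$ updates of either estimator use sample sizes $t\in\{T-n+1,\dots,T\}$. Since $n$ is fixed, the probability that $2\Delta_t<\delta$ for all these $t$ tends to one. ■

**Proof of Proposition 4.1**

*Step 1: consistency.* Define

$$g(\eta)=\max_{\theta\in\Theta}q(\theta,\eta)-q(\eta,\eta)\ \ge 0.$$

Since $q$ is uniformly continuous, $g$ is continuous. It vanishes only when $\bar\theta(\eta)=\eta$, that is, only at $\theta^0$. As $\theta_T$ maximizes $q_T(\cdot,\eta_T)$,

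$$g(\eta_T)\le2\Delta_T+q(\theta_T,\eta_T)-q(\eta_T,\eta_T)\xrightarrow{p}0,\tag{A.1}$$

by Assumption 2.1, (4.1) and uniform continuity. On each compact set $\{\eta\in\Theta:\|\eta-\theta^0\|\ge\varepsilon\}$, the function $g$ is bounded away from zero. Thus $\eta_T\xrightarrow{p}\theta^0$, and $\theta_T\xrightarrow{p}\theta^0$ by (4.1).

*Step 2: the limit matrix.* For $\eta$ near $\theta^0$, the maximizer $\bar\theta(\eta)$ is interior, so $s(\bar\theta(\eta),\eta)=0$. Differentiating at $\theta^0$ gives $H_0=\Sigma_0D$. Since $\|D\|\le k<1$, both $A$ and $J:=\Sigma_0-H_0=\Sigma_0A$ are invertible.

*Step 3: the expansion.* With probability tending to one, $\eta_T$ and $\theta_T$ lie in an open ball about $\theta^0$ contained in $\Theta$, and then $s_T(\theta_T,\eta_T)=0$. Apply the mean value theorem to each component of $s_T$ along the path $(\theta^0,\theta^0)\to(\eta_T,\eta_T)\to(\theta_T,\eta_T)$. This gives

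$$0=s_T(\theta^0,\theta^0)-J_T\,(\eta_T-\theta^0)-S_T\,(\theta_T-\eta_T).\tag{A.2}$$

Each row of $J_T$ is the corresponding row of $\Sigma_T(z,z)-H_T(z)$ at some $z$ between $\theta^0$ and $\eta_T$. Each row of $S_T$ is the corresponding row of $\Sigma_T(z,\eta_T)$ at some $z$ between $\eta_T$ and $\theta_T$. By Step 1 and Assumptions 4.2 and 4.3, $J_T\xrightarrow{p}J$ and $S_T\xrightarrow{p}\Sigma_0$.

In particular, $J_T$ is invertible with probability tending to one. Solving (A.2) for $\eta_T-\theta^0$ and using (4.1), we obtain

$$\sqrt T\,(\theta_T-\theta^0)=J_T^{-1}\sqrt T\,s_T(\theta^0,\theta^0)+o_p(1).$$

Since $J^{-1}=A^{-1}\Sigma_0^{-1}$, Assumption 4.1 and Slutsky's lemma give the stated limit. ■

**A complement on differentiability**

PR leave the smoothness of the scores implicit. The proof remains valid under the weakest reading, in which only the derivatives $\Sigma_T$, $\Sigma$, $H_T$, $H$ and $D$ are assumed to exist.

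Step 2 is unchanged, because continuity of $\Sigma$ and existence of $H_0$ make $s$ differentiable at $(\theta^0,\theta^0)$. In Step 3, only the diagonal segment needs attention. Let $U$ be the closed ball about $\theta^0$ of radius $\|\eta_T-\theta^0\|$, and put

$$a_T=\sup_{U\times U}\|\Sigma_T-\Sigma_0\|+\sup_U\|H_T-H_0\|=o_p(1),\qquad f(z)=s_T(z,z)+Jz .$$

For $z,z+h\in U$, passing through the point $(z,z+h)$ gives

$$\|f(z+h)-f(z)\|\le a_T\|h\|+o(\|h\|)\qquad\text{as }h\to0.$$

It follows that $f$ is $a_T$-Lipschitz on $U$. Indeed, suppose that its difference quotient on some segment had norm $b>a_T$. Repeated bisection would give nested segments with quotients of norm at least $b$, contradicting the last inequality at their common point. Consequently

$$s_T(\eta_T,\eta_T)=s_T(\theta^0,\theta^0)-J_T(\eta_T-\theta^0)$$

for some matrix $J_T$ with $\|J_T-J\|\le a_T$. This is all that Step 3 requires.
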